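# Fewer than √d Epochs through Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling schemes must keep the importance of every datapoint up to date, and recomputing all importances costs one epoch. We study how much of this work is needed to solve problems with general convex losses to high accuracy. For $n$ datapoints in dimension $d\ll n$ with $\mathrm{nnz}$ nonzero entries, the best previous bounds known to us come from interior point methods. Their leading terms are $\tilde O(\sqrt d\,\mathrm{nnz})$ and $\tilde O(nd)$. We give an adaptive importance sampling scheme with running time $\tilde O(d^{2/5}\,\mathrm{nnz}+\mathrm{poly}(d))$, where accuracy and conditioning enter only through logarithms. It applies to SVM, Lasso, $L_1$ regression and linear programming.

**Keywords.** *adaptive sampling, importance sampling, Lipschitzing trick, sparse data, linear programming, lasso, svm*

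# Chapter 1. Introduction

Many learning problems have the form

$$\min_{\|w\|\le1}\Big[P(w):=q(w)+\sum_{i=1}^n\varphi_i(a_i^\top w)\Big],\tag{1.1}$$

where $a_i\in\mathbb R^d$, $q$ is a convex quadratic, and each $\varphi_i$ is convex and $L_i$-Lipschitz. The radius of the ball is only a normalization. We call $O(\mathrm{nnz})$ operations an *epoch*.

Perekrestenko [22] analyzed coordinate descent on the duals of such problems. The fixed distribution $p_i\propto L_i\|a_i\|$ is cheap. Adaptive distributions converge faster, but each recomputation costs an epoch. For general convex losses, the iteration bounds in both cases are polynomial in $1/\varepsilon$.

Interior point methods remove this dependence at the price of $\tilde O(\sqrt d)$ epochs [17, 18]. For dense data, $\tilde O(1)$ epochs now suffice [2, 3]. Those algorithms take time $nd$ even on sparse data, so $\sqrt d$ has remained the best bound for general, very sparse data.

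We lower the exponent to $2/5$. Our scheme keeps a cap on each dual variable, which serves as a temporary Lipschitz constant. It samples a small working set in proportion to the caps, solves the sampled problem, and raises the caps that are about to bind. The saving comes from giving every datapoint its own refresh schedule.

**Contributions.**

- We solve (1.1) to accuracy $\varepsilon$ in $\tilde O(d^{2/5})$ epochs, plus a term polynomial in $d$ and logarithms (Theorem 4.1).
- We bound how fast the importance of a datapoint can change in terms of one number, its *load* (Lemma 4.4). The average load is small, and sudden increases can be detected from a precomputed index.
- We obtain duality gap $\varepsilon$ for SVM and Lasso in the same time, and a faster algorithm for tall sparse linear programs (Chapter 5).

Chapter 2 reviews earlier work and Chapter 3 collects preliminaries. Chapter 4 presents and analyzes the scheme. Chapter 5 gives applications and compares costs, and Chapter 6 concludes.

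# Chapter 2. Related work

Fixed importance sampling was analyzed by Zhao and Zhang (2015) [27]. Csiba et al. (2015) [8] made it adaptive for smooth losses. Perekrestenko (2016) [22, 23] treated general convex problems, using the primal-dual framework and the Lipschitzing trick of Dünner et al. (2016) [9]. Stich et al. (2017) [25] and Salehi et al. (2018) [24] reduced the cost of adaptivity through safe bounds and bandit estimates. All these rates depend polynomially on the accuracy or on a condition number.

Condition-free bounds come from linear programming. Clarkson (1995) [6] samples constraints and doubles the weights of violated ones, which takes $\tilde O(d)$ epochs; see also [1]. Lee and Sidford (2014, 2015) [17, 18] obtained time $\tilde O(\sqrt d(\mathrm{nnz}+d^2))$, and a streaming version appears in [19]. Van den Brand et al. (2020, 2021) [3, 2] combined lazy updates with heavy hitter sketches to reach $\tilde O(nd+d^{2.5})$. The bound $\tilde O(nd+\mathrm{poly}(d))$ was extended to empirical risk minimization in [20].

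Fewer epochs were known in special cases. For $L_p$ regression with fixed $1<p\le2$, $\tilde O(1)$ epochs suffice [12]. For $L_\infty$ regression, $\tilde O(d^{1/3}\varepsilon^{-2/3})$ suffice [13].

We borrow several ideas:

- Multiplicative reweighting is from Clarkson [6].
- The log-determinant objective is a soft version of the inscribed ellipsoid problem [15]. Its optimality condition resembles $L_1$ Lewis weights [7], and the uniform part of our weights follows [17].
- Sketches that detect large changes were used in [3].
- The trade-off between movement and progress that produces a cube root appears in [4, 5, 13]. Ouyang (2026) [21] obtains a cube root by treating a few large coordinates separately.
- Piecewise linear approximation of separable losses is classical [11].

The new parts are the convergence argument for capped models and the refresh schedule based on loads.

# Chapter 3. Preliminaries

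## 3.1 Conventions

We count exact arithmetic operations, including $\exp$, $\log$ and square roots. A value or subgradient of $\varphi_i$ costs one operation. We assume $a_i\ne0$ and write $\mathrm{nnz}_i$ for its number of nonzero entries. We treat $q$ as $+\infty$ outside the ball. Let

$$U\ge\max_{\|w\|\le1}\|\nabla q(w)\|+\sum_iL_i\|a_i\|,\qquad 0<\varepsilon\le U,\qquad\Lambda:=\lceil C_0\log(2ndU/\varepsilon)\rceil .$$

The absolute constant $C_0$ is large. Thus $\Lambda$ exceeds the absolute constants below, and each fixed polynomial in $n,d,\Lambda,U/\varepsilon$ that occurs is at most $e^{\Lambda/2}$.

The notation $\tilde O$ hides powers of $\Lambda$, and $\mathrm{poly}$ means $(d\Lambda)^{O(1)}$. "With high probability" (w.h.p.) means with probability at least $1-e^{-\Lambda}$.

## 3.2 Standard tools

**Lemma 3.1 (Johnson–Lindenstrauss, [14])** *For fixed $x$ and $\eta\in(0,1)$, a scaled Gaussian matrix $\Pi$ with $O(\Lambda/\eta^2)$ rows satisfies $\|\Pi x\|=(1\pm\eta)\|x\|$ w.h.p.*

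**Lemma 3.2 (Heavy hitters, [16])** *Let $k\le\mathrm{poly}$ and $K\ge1$. There is an efficiently generated random matrix $\Pi$ with $\tilde O(K)$ rows that has the following property. For fixed $x\in\mathbb R^k\setminus\{0\}$, one computes from $\Pi x$, in time $\tilde O(K)$, a set that w.h.p. contains every $j$ with $x_j^2\ge\|x\|^2/K$.*

**Lemma 3.3 (Matrix Chernoff, [26])** *Consider independent positive semidefinite $d\times d$ matrices of norm at most $R$ whose expected sum is $\succeq mI$. Their sum is $\succeq\frac m2I$ except with probability $de^{-m/(8R)}$.*

## 3.3 Reduction to hinge losses

A *hinge problem* has the objective

$$P(w)=q(w)+\sum_i[z_i(w)]_+,\qquad z_i(w):=a_i^\top w-b_i.\tag{3.1}$$

For such a problem we also include $\sum_i|b_i|$ in $U$.

**Lemma 3.4** *Let $w_0$ lie in the ball and let $0<\varepsilon'\le U$. One can construct a hinge problem $\hat P\le P$, with parameter $O(U)$ and $O(\log(2U/\varepsilon'))$ hinges per datapoint, such that*

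$$2P\big(\tfrac{w_0+w}2\big)\le P(w_0)+\hat P(w)+\varepsilon'\quad\text{for all }\|w\|\le1.\tag{3.2}$$

**Proof** Put $\phi(t)=\varphi_i(a_i^\top w_0+t)-\varphi_i(a_i^\top w_0)$. Let $\hat\phi\le\phi$ be the maximum of tangents at the points $\pm2^{1-j}\|a_i\|$, $0\le j\le j_0$.

Suppose that $2^{1-j_0}\|a_i\|\le|t|\le2\|a_i\|$. Then some tangent point $t'$ lies between $t/2$ and $t$, and convexity gives $\hat\phi(t)\ge(t/t')\phi(t')\ge2\phi(t/2)$. For smaller $|t|$, the inequality $\hat\phi(t)\ge2\phi(t/2)$ holds up to an error $2^{2-j_0}L_i\|a_i\|$. Summing over $i$, with $2^{2-j_0}U\le\varepsilon'$, gives (3.2).

Each $\hat\phi$ is an affine function plus hinges whose coefficients sum to at most $2L_i$. We move the affine parts into $q$. □

## 3.4 Smoothed and capped hinges

Let $H$ be the binary entropy, and put $\alpha(u):=1/(1+e^u)$ and $h(u):=H(\alpha(u))$. Then $H'(\alpha(u))=u$. The function $h$ is even and decreases in $|u|$. For $u\ge0$ we have $h(u)=\log(1+e^{-u})+u\alpha(u)$, and

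$$\alpha(u)\le\log(1+e^{-u})\le h(u)\le(u+2)\alpha(u),\qquad|h'(u)|\le h(u).\tag{3.3}$$

The hinge smoothed to width $W$ is

$$\psi(z,W):=W\log(1+e^{z/W})=\max_{0\le\alpha\le1}\,[\alpha z+WH(\alpha)],\qquad\psi(z,0):=[z]_+.$$

It is jointly convex and nondecreasing in $W$, and $\psi(z,W)=z+\psi(-z,W)$.

Fix $\mu>0$. For $\sigma>0$, define $u$ and $W$ by

$$z+u\sigma+\mu u/h(u)=0,\qquad W:=\sigma+\mu/h(u).\tag{3.4}$$

The left side of the equation has derivative at least $\sigma$ in $u$, so $u$ is unique. Note that $u=-z/W$. Put

$$e(z,\sigma):=\min_{\varrho>0}\big[\psi(z,\sigma+\varrho)-\mu\log(\varrho/\mu)\big]=\max_{0<\alpha<1}\big[\alpha z+\sigma H(\alpha)+\mu+\mu\log H(\alpha)\big].\tag{3.5}$$

The two expressions agree because $\varrho=\mu/h(u)$, $\alpha=\alpha(u)$ is a saddle point.

**Definition 3.5 (Cap)** *For a level $\ell\in\{1,\dots,\Lambda\}$ let $\kappa_\ell:=\alpha(\ell)$, and let $\kappa_0:=1$. The function $e^\ell$ is the maximum in (3.5) restricted to $\alpha\le\kappa_\ell$. In particular, $e^0=e$.*

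Lowering the level by one multiplies the cap by at most 4.

**Lemma 3.6** *Suppose that $|z|\le\mu e^{\Lambda/2}$.*

*(a) We have $|u|\le\Lambda$, $|\partial u/\partial z|\le1/\sigma$ and $|\partial u/\partial\sigma|\le\Lambda/\sigma$.*

*(b) The function $e^\ell$ is convex, nondecreasing in $\sigma$, nonincreasing in $\ell$, and $(\Lambda+3)\kappa_\ell$-Lipschitz. It equals $e$ wherever $u\ge\ell$.*

*(c) We have $e^\ell\ge\sigma\min\{\alpha(u),\kappa_\ell\}-\mu\Lambda$ and $[z]_+-\mu\Lambda\le e\le\psi(z,\sigma)+\mu$.*

**Proof** (a) If $|u|\ge1$, then (3.3) and (3.4) give $|z|\ge\mu e^{|u|}/3$. The derivative bounds follow by implicit differentiation.

(b) The function $e^\ell$ is a maximum of affine functions with slopes $\alpha\le\kappa_\ell$ and $0\le H(\alpha)\le(\Lambda+2)\kappa_\ell$. The expression in (3.5) is concave in $\alpha$, so the capped maximizer is $\alpha'=\min\{\alpha(u),\kappa_\ell\}$.

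(c) The derivative in $\alpha$ is nonnegative at $\alpha'$, that is, $z\ge-(\sigma+\mu/H(\alpha'))H'(\alpha')$. Also $H(\alpha')-\alpha'H'(\alpha')=-\log(1-\alpha')\ge\alpha'$. Hence $e^\ell\ge\sigma\alpha'+\mu\log H(\alpha')$. The first claim follows because $H(\alpha')\ge h(\Lambda)\ge e^{-\Lambda}$.

The lower bound on $e$ now follows from $e(z,\sigma)=z+e(-z,\sigma)$. For the upper bound take $\varrho=\mu$. □

# Chapter 4. Theoretical analysis

**Theorem 4.1** *There is a randomized algorithm for (1.1) that returns $w$ with $P(w)\le\min P+\varepsilon$, with probability at least $1-(2n)^{-10}$, in*

$$d^{2/5}\,\mathrm{nnz}\cdot\Lambda^{O(1)}+(d\Lambda)^{O(1)}$$

*operations.*

Until Section 4.6 we consider a hinge problem (3.1), with a fixed minimizer $w^*$ and optimal value $P^*$. The parameters are

$$E=\Lambda d,\quad B=\Lambda^8d,\quad\delta=B^{-6},\quad\theta=\frac1{4\Lambda^2B},\quad T=\frac\Lambda\theta,\quad K=d^{2/5},\quad\Delta=\frac{\Lambda^3B}K.$$

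Datapoint $i$ uses $\mu_i:=d\,\mathrm{nnz}_i/\mathrm{nnz}$ in Section 3.4. Thus $\sum_i\mu_i=d$ and $\mu_i\ge1/n$.

## 4.1 Phases

The algorithm runs in phases. Each phase works with a multiple $\beta P$ of the objective, and $\beta$ doubles between phases. We absorb $\beta$ into $q$, $a_i$ and $b_i$. We will have $\beta\le2E/\varepsilon$, so the hypothesis of Lemma 3.6 holds throughout the ball. Put

$$\Phi(w,W):=q(w)+\sum_i\psi(z_i(w),W_i).$$

**Definition 4.2 (Valid state)** *A state consists of a point $w_0$, widths $W_i^0>0$, and at most $\Lambda^2d$ nonzero frame vectors $v_j$ with $M:=\sum_jv_jv_j^\top\succ0$. Put $\hat a_i:=a_i/(6W_i^0)$. The state is valid if:*

- *(S1) $\Phi(w_0,W^0)\le P^*+E$;*
- *(S2) $\sum_j|v_j^\top(w^*-w_0)|\le\Lambda^4E$;*
- *(S3) $\hat a_i^\top M^{-1}\hat a_i\le1$ for all $i$, and $\sum_i\mu_i\hat a_i\hat a_i^\top\preceq M$.*

A phase starts from a valid state and makes two normalizations.

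First, using $[z]_+=z+[-z]_+$ and moving linear terms into $q$, we arrange that $z_i(w_0)\le0$ for all $i$.

Second, we change coordinates so that $M=I$, which gives $\|v_j\|\le1$. In computations, this change is applied to the vectors and sketching matrices that multiply the data. An inner product with $a_i$ therefore still costs $O(\mathrm{nnz}_i)$.

The variable of the phase is $X=(w,S)$, where $S$ is symmetric positive definite. We identify $X$ with the $d\times(d+1)$ matrix $[w-w_0,\ S]$. Define

$$r_i:=W_i^0/8,\qquad\sigma_i(X):=r_i+\|Sa_i\|,\qquad s_j(X):=\sqrt{1+\|X^\top v_j\|^2}.$$

Note that $a_i=48r_i\hat a_i$. We write $e_i^\ell(X)$, $u_i(X)$ and $W_i(X)$ for the quantities of Section 3.4 at $(z_i(w),\sigma_i(X))$.

Starting from $X_0:=(w_0,I/8)$, the phase minimizes the convex function

$$F:=\Psi-\log\det S+R,\qquad\Psi:=q+\sum_ie_i,\qquad R:=\Lambda^{-5}\sum_js_j^{1+1/\Lambda}.$$

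For a vector of levels $\ell$, the *capped model* is

$$F^\ell:=\max\Big\{q+\sum_ie_i^{\ell_i},\ \Psi(X_0)-3E\Big\}-\log\det S+R.$$

Let $\mathcal X:=\{X:R(X)\le12E\}$. On this set, $\|X\|_F\le\sum_js_j(X)\le B/2$.

**Lemma 4.3** *(a) We have $F^\ell\le F$, with equality at $X$ if each $i$ has $\ell_i=0$ or $u_i(X)\ge\ell_i$.*

*(b) We have $F^\ell(X)\ge F(X_0)-5E+R(X)/2$.*

*(c) If $F^\ell(X)\le F(X_0)+1$, then $X\in\mathcal X$ and $\sum_ir_i\min\{\alpha(u_i(X)),\kappa_{\ell_i}\}\le B^2$.*

**Proof** (a) We have $\sigma_i(X_0)\le W_i^0$. Lemma 3.6(c) and (S1) give $\Psi(X_0)\le P^*+2E$, and $\Psi\ge P^*-E$ everywhere. So $\Psi\ge\Psi(X_0)-3E$, and the claim follows from Lemma 3.6(b).

(b) Since $s_j\ge v_j^\top Sv_j$, we have $R\ge\Lambda^{-5}\operatorname{tr}S$. Minimizing over each eigenvalue of $S$ gives $R/2-\log\det S\ge-E$. It remains to note that $F(X_0)\le\Psi(X_0)+4d$.

(c) Part (b) gives $X\in\mathcal X$. The bounds above also give $q(w)+\sum_ie_i^{\ell_i}(X)\le P^*+4E$.

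To bound $q(w)$ from below, let $w'=w_0+(w-w_0)/(6B)$. Then $z_i(w')\le z_i(w_0)+W_i^0$. Since $[1+t]_+\le2\log(1+e^t)$, we get

$$\sum_i[z_i(w')]_+\le2\sum_i\psi(z_i(w_0),W_i^0)=2\big(\Phi(w_0,W^0)-P(w_0)\big)\le2E.$$

Thus $q(w')\ge P^*-2E$, whereas $q(w_0)\le P^*+E$. Convexity gives $q(w)\ge P^*-18BE$. By Lemma 3.6(c), the sum in (c) is at most $18BE+5E\le B^2$. □

## 4.2 Core lemma

Put $\chi_{ij}:=\hat a_i^\top v_j$. By (S3),

$$\sum_j\chi_{ij}^2\le1,\qquad\sum_i\mathrm{nnz}_i\,\chi_{ij}^2\le\mathrm{nnz}/d.\tag{4.1}$$

Define the *load* of datapoint $i$ and a measure of movement by

$$\nu_i(X):=\sum_j\chi_{ij}^2s_j(X),\qquad J(X,X'):=\sum_j\frac{\|(X-X')^\top v_j\|^2}{s_j(X)+s_j(X')}.$$

On $\mathcal X$, the mean load weighted by $\mathrm{nnz}_i$ is at most $B/d=\tilde O(1)$.

**Lemma 4.4** *For all $X$, $X'$ and $\ell$:*

*(a) $J(X,X')\le4\Lambda^6\big(F^\ell(X)+F^\ell(X')-2\min F^\ell\big)$;*

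*(b) $\|(X-X')^\top\hat a_i\|^2\le J(X,X')\,\big(\nu_i(X)+\nu_i(X')\big)$;*

*(c) $\sum_j\big(\sqrt{s_j(X)}-\sqrt{s_j(X')}\big)^2\le J(X,X')$.*

**Proof** (a) Let $s=\sqrt{1+\|\zeta\|^2}$ and $p=1+1/\Lambda$. The Hessian of $s^p$ in $\zeta$ is at least $p(p-1)s^{p-2}I\succeq I/(\Lambda s)$. On a segment, $s$ is largest at an endpoint. Hence

$$R(X)+R(X')-2R\big(\tfrac{X+X'}2\big)\ge J(X,X')/(4\Lambda^6).$$

Since $F^\ell-R$ is convex, the same inequality holds for $F^\ell$.

(b) Expand $\hat a_i=\sum_j\chi_{ij}v_j$ and apply Cauchy–Schwarz.

(c) Use $(\sqrt s-\sqrt{s'})^2\le(s-s')^2/(s+s')$ and the fact that $s$ is 1-Lipschitz in $\zeta$. □

## 4.3 The sampling scheme

We always use levels with $e_i^{\ell_i}(X_0)=e_i(X_0)$. We sample from

$$p_i:=\kappa_{\ell_i}r_i/\Gamma,\qquad\Gamma:=\sum_i\kappa_{\ell_i}r_i.\tag{4.2}$$

This is the analogue of $p_i\propto L_i\|a_i\|$ for the capped losses.

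**Lemma 4.5** *With $(1+\Gamma)^{O(1)}\mathrm{poly}$ samples from (4.2) and as many operations, one finds w.h.p. a point $X$ and a number $\tilde F$ such that*

$$F^\ell(X)\le\min F^\ell+\delta,\qquad|\tilde F-(\min F^\ell-\Psi(X_0))|\le\delta.$$

**Proof** The random function $(e_i^{\ell_i}(X)-e_i(X_0))/p_i$ is an unbiased estimate of $\sum_i(e_i^{\ell_i}(X)-e_i(X_0))$. It is convex and $O(\Lambda\Gamma)$-Lipschitz, and it vanishes at $X_0$.

The set $\mathcal X$ has dimension $O(d^2)$ and diameter at most $B$. By Hoeffding's inequality on a net, the sample mean is within $\delta/4$ of its expectation on all of $\mathcal X$.

Substitute the sample mean into $F^\ell-\Psi(X_0)$. Minimize the result over $\mathcal X$ to accuracy $\delta/4$ by the ellipsoid method [10]. By Lemma 4.3(c), $\mathcal X$ contains the minimizer of $F^\ell$. □

The algorithm keeps a clock $\tau_t$. The clock advances with the step count and with the optimal value of the model. It divides the steps into *rounds*.

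---

**Algorithm 1** One phase

1. Build the lists $I_j:=\{i:\chi_{ij}^2\ge1/K\}$.
2. Compute estimates $\hat u_i$ within $1/2$ of $u_i(X_0)$. Set $\ell_i:=\max\{0,\lfloor\hat u_i\rfloor-2\}$ and $\bar X_0:=X_0$.
3. **For** $t=1,\dots,T$:
   - **Sample.** Obtain $X_t$ and $\tilde F_t$ from Lemma 4.5. Set $\bar X_t:=(1-\theta)\bar X_{t-1}+\theta X_t$ and $\tau_t:=t/T+\tilde F_t/E$.
   - **Start a round** if $t=1$ or $\tau_t>\tau_{t_0}+1/K$. In that case set $t_0:=t$ and $\hat s_j:=2s_j(X_t)$. Set $\hat\nu_i$ to $\Delta/K$ plus an estimate in $[2\nu_i(X_t),4\nu_i(X_t)]$. Wake all datapoints.
   - **Fire** each $j$ with $s_j(X_t)>\hat s_j$. That is, set $\hat s_j:=2s_j(X_t)$, and for each $i\in I_j$ add $\chi_{ij}^2\hat s_j$ to $\hat\nu_i$ and wake $i$.
   - **Wake** each datapoint whose alarm is smaller than $\tau_t$.
   - **Examine** each woken $i$ with $\ell_i\ge1$. Estimate $u_i(X_t)$ and $u_i(\bar X_t)$ within $1/2$.
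     - If both estimates are at least $\ell_i+3/2$, then $i$ *passes*. Its alarm becomes $\tau_t+\Lambda^{-3}(B\hat\nu_i)^{-1/3}$.
     - Otherwise $i$ *fails*. Its level drops by one and its alarm becomes $\tau_t$.
4. **Return** $\bar X_T$.

---

Each step uses fresh randomness. Below we assume that all randomized subroutines succeed.

Let $F_t$ be the model sampled at step $t$. Levels only decrease, so $F_t\le F_{t'}$ for $t<t'$. Lemmas 4.3(b), 4.4(a) and 4.5, together with $4\delta\le1/T$, give

$$\tau_{t'}-\tau_t\ge\frac{t'-t}{2T},\qquad J(X_t,X_{t'})\le B(\tau_{t'}-\tau_t),\qquad\tau_T-\tau_1\le7.\tag{4.3}$$

For the middle bound, note that

$$F_t(X_t)+F_t(X_{t'})-2\min F_t\le\tilde F_{t'}-\tilde F_t+4\delta\le E(\tau_{t'}-\tau_t).$$

By the last bound in (4.3), there are $O(K)$ rounds.

**Lemma 4.6** *Let $m_j$ be the maximum of $s_j(X_t)$ over a round. Then $\sum_{j\text{ fired}}m_j\le\Delta$. Moreover, $\nu_i(X_t)\le\hat\nu_i$ for all $i$ after the firings of each step.*

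**Proof** We use the Rademacher–Menshov argument. Every initial segment of the round is a union of at most $\Lambda$ dyadic intervals of steps. By Cauchy–Schwarz, $(\sqrt{m_j}-\sqrt{s_j(X_{t_0})})^2$ is at most $\Lambda$ times the sum of the squared increments of $\sqrt{s_j}$ over all dyadic intervals in the round.

Sum over $j$. By Lemma 4.4(c) and (4.3), the intervals of any one length contribute at most $B/K$. There are at most $\Lambda$ lengths, so

$$\sum_j\big(\sqrt{m_j}-\sqrt{s_j(X_{t_0})}\big)^2\le\Lambda^2B/K.$$

A fired index has $m_j>2s_j(X_{t_0})$, so its term is at least $m_j/12$. This proves the first claim.

For the second claim, split $\nu_i(X_t)$ into three parts:

- Indices that have not fired contribute at most $2\nu_i(X_{t_0})$.
- Fired indices with $i\notin I_j$ contribute at most $\Delta/K$.
- Fired indices with $i\in I_j$ are covered by the increments of $\hat\nu_i$. □

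## 4.4 Convergence and cost of a phase

An iterate $X_t$ may lie far outside the region where the model is exact. The running average never leaves that region, and this gives linear convergence.

**Lemma 4.7** *For all $t$ we have $F_t(\bar X_t)=F(\bar X_t)\le F(X_0)+\delta$. Moreover, $F(\bar X_T)\le\min F+2\delta$.*

**Proof** We show by induction on $t$ that $u_i(\bar X_t)\ge\ell$ whenever $i$ enters step $t$ with level $\ell\ge1$. Consider the convex function

$$C(X):=z_i(w)+\ell\sigma_i(X)+\mu_i\ell/h(\ell).$$

By (3.4), $C(X)\le0$ is equivalent to $u_i(X)\ge\ell$. Also, $u_i(X)\ge\ell+1$ implies $C(X)\le-r_i$. Finally,

$$|C(X)-C(X')|\le\Lambda^2r_i\|(X-X')^\top\hat a_i\|.\tag{4.4}$$

Let $t'<t$ be the last step at which $i$ was examined, with $t'=0$ if there is none. Then $u_i(\bar X_{t'})\ge\ell+1$. This follows from the initialization, from passing, or from the induction hypothesis and the drop in level. Hence $C(\bar X_{t'})\le-r_i$.

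*The current step.* Since $C(X_0)\le0$ and $\|X_t-X_0\|_F\le B$, (4.4) gives $\theta C(X_t)\le r_i/4$.

*The intermediate steps.* Suppose that $t'<t''<t$. Then $i$ passed at $t'$, so $C(X_{t'})\le0$. It has not been woken since, so $\hat\nu_i$ is unchanged at step $t''$ and

$$\tau_{t''}-\tau_{t'}\le g:=\Lambda^{-3}(B\hat\nu_i)^{-1/3}.$$

By (4.3), there are at most $2Tg$ such steps. Lemmas 4.4(b) and 4.6, with (4.3) and (4.4), give $C(X_{t''})\le\Lambda^2r_i\sqrt{2Bg\hat\nu_i}$. Therefore

$$\theta\sum_{t''}[C(X_{t''})]_+\le2\sqrt2\,\Lambda^3r_i\sqrt{g^3B\hat\nu_i}\le r_i/4.$$

The weight of $\bar X_{t'}$ in $\bar X_t$ is $(1-\theta)^{t-t'}\ge1-2\Lambda^{-2}-\theta\ge1/2$. By convexity, $C(\bar X_t)\le-r_i/2+r_i/4+r_i/4=0$. This completes the induction.

Lemma 4.3(a) now gives

$$F(\bar X_t)=F_t(\bar X_t)\le(1-\theta)F(\bar X_{t-1})+\theta(\min F+\delta).$$

The remaining claims follow, because $F(X_0)-\min F\le5E$ and $5Ee^{-\Lambda}\le\delta$. □

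**Lemma 4.8** *Algorithm 1 takes $\tilde O(K\,\mathrm{nnz})+\mathrm{poly}$ operations.*

**Proof** *Sampling.* Initially $u_i(X_0)\le\ell_i+4$, so $\Gamma=O(B^2)$ by Lemma 4.3(c). A datapoint that fails at step $t$ has $\alpha(u_i)\ge e^{-2}\kappa_{\ell_i}$ at $X_t$ or at $\bar X_t$. Lemma 4.3(c) applies at both points, so each step increases $\Gamma$ by $O(B^2)$.

Thus $\Gamma\le\mathrm{poly}$, and all calls to Lemma 4.5 together cost $\mathrm{poly}$. We keep the sampling weights in a binary tree and the alarms in a heap.

*Lists.* Apply Lemma 3.2 to each vector $(\chi_{ij})_j$, which has norm at most 1. After a common precomputation, its sketch costs $\tilde O(K\,\mathrm{nnz}_i)$. Computing the candidate entries exactly has the same cost.

*Examinations.* By Lemma 3.6(a), it suffices to know $\|Sa_i\|$ to relative accuracy $\Lambda^{-2}$. Loads are also squared norms of linear images of $a_i$. By Lemma 3.1, an examination or a load estimate therefore costs $\tilde O(\mathrm{nnz}_i)$, after $\mathrm{poly}$ work per step. A datapoint is woken for one of four reasons.

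- **A new round.** This costs $\tilde O(\mathrm{nnz})$ per round.
- **A failure.** This happens at most $\Lambda$ times per datapoint in the phase.
- **A firing.** Index $j$ fires at most $\log_2m_j\le m_j$ times in a round, so a round has at most $\Delta$ firings. By (4.1), $\sum_{i\in I_j}\mathrm{nnz}_i\le K\,\mathrm{nnz}/d$. The cost per round is $\tilde O(\Delta K\,\mathrm{nnz}/d)=\tilde O(\mathrm{nnz})$.
- **An alarm set after a pass.** Within a round this happens at most $\Lambda^3(B\hat\nu_i)^{1/3}/K$ times, where $\hat\nu_i$ is the final value in the round. By (4.1), the weighted mean of these values is at most $\Delta/K+4B/d+4\Delta/d=\tilde O(d^{1/5})$. By concavity of the cube root, the weighted mean number of alarms is $\tilde O(d^{2/5}/K)=\tilde O(1)$.

Summing over the $O(K)$ rounds proves the lemma. □

## 4.5 Passing to the next phase

**Lemma 4.9** *From $\bar X_T=(\bar w,\bar S)$ one computes, in $\tilde O(\mathrm{nnz})+\mathrm{poly}$ operations, a state that is w.h.p. valid for $2P$.*

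**Proof** Let $X^\circ=(w^\circ,S^\circ)$ minimize $F$.

*Step 1: the objective.* Put $w'=(7w^*+w_0)/8$. Convexity of $\Phi$ and (S1) give $\Phi(w',r)\le P^*+E/8$. By (S2), $R(w',0)\le E/8$.

Let $X=(w,S)$ be $\bar X_T$ or $X^\circ$, and let $\varrho$ be the vector of minimizers in (3.5). Compare $(w,S,\varrho)$ with the point halfway between it and $(w',0,0)$. At this midpoint the logarithmic terms increase by $2d\log2$. The other terms are convex, and $X$ is $2\delta$-optimal. Hence

$$\Phi(w,W(X))\le\Phi(w',r)+R(w',0)+4d\log2+4\delta\le P^*+E/2.\tag{4.5}$$

From now on $u_i$, $W_i$ and $s_j$ refer to $X^\circ$. By (3.3) and (4.5),

$$\sum_iW_i\,\alpha(|u_i|)\le\Phi(w^\circ,W)-P(w^\circ)\le E.\tag{4.6}$$

*Step 2: optimality in $S$.* Let $x$ range over all the vectors $a_i$ and $v_j$, and put

$$\gamma_{a_i}:=h(u_i),\qquad\gamma_{v_j}:=\Lambda^{-5}(1+1/\Lambda)\,s_j^{1/\Lambda-1}\|S^\circ v_j\|\le3\Lambda^{-5}.$$

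Let $Q:=\sum_x\gamma_xxx^\top/\|S^\circ x\|$. Stationarity reads $QS^\circ+S^\circ Q=2(S^\circ)^{-1}$, whose unique solution is $Q=(S^\circ)^{-2}$.

Define $\|y\|_\gamma:=\sum_x\gamma_x|x^\top y|$. Then

$$\sum_x\gamma_x\|S^\circ x\|=d,\qquad\|(S^\circ)^{-1}y\|\le\|y\|_\gamma,\qquad\sum_i\mu_i\frac{a_ia_i^\top}{W_i^2}\preceq Q.\tag{4.7}$$

The first relation is the trace of $S^\circ QS^\circ=I$. The second follows from $y^\top Qy\le\|y\|_\gamma\|(S^\circ)^{-1}y\|$. The third uses $h(u_i)\ge\mu_i/W_i$ and $\|S^\circ a_i\|\le W_i$.

By (3.3) and (4.6), we also have

$$\operatorname{tr}(S^\circ)^{-1}=\operatorname{tr}QS^\circ\le\sum_x\gamma_x\|x\|\le48(\Lambda+2)E+3d\le B.\tag{4.8}$$

*Step 3: optimality in $w$.* Consider the coordinate-wise duality gaps

$$G_i(w):=[z_i(w)]_+-\alpha(u_i)z_i(w)\ \ge\ \alpha(|u_i|)\,|z_i(w)|.$$

Equality holds at $w^\circ$, where $|z_i|=|u_i|W_i$. So $\sum_iG_i(w^\circ)\le\Lambda E$ by (4.6).

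Since $X^\circ\in\mathcal X$, (S2) gives $\Lambda^{-5}\sum_j|v_j^\top(w^*-w^\circ)|\le13E$. Stationarity in $w$ states that

$$0\in\partial q(w^\circ)+\sum_i\alpha(u_i)a_i+\nabla_wR(X^\circ).$$

Together with $P^*\le P(w^\circ)$, it yields

$$\sum_iG_i(w^*)\le\sum_iG_i(w^\circ)+\langle\nabla_wR(X^\circ),w^*-w^\circ\rangle\le\Lambda E+39E.$$

Therefore

$$\|w^*-w^\circ\|_\gamma\le(\Lambda+2)(2\Lambda+39)E+39E\le4\Lambda^2E.\tag{4.9}$$

*Step 4: approximation.* Lemma 4.4(a), applied to $F=F^0$, gives

$$\|\bar X_T-X^\circ\|_F^2\le B\,J(\bar X_T,X^\circ)\le B^{-4}.$$

By (4.8), $\|\bar Sx\|=(1\pm1/B)\|S^\circ x\|$ for every $x$, and $\|\bar w-w^\circ\|_\gamma\le1$.

Lemmas 3.1 and 3.6(a), with (3.3), now let us compute the following from $\bar X_T$ in the stated time:

- numbers $\tilde\gamma_x$ and $\tilde\sigma_x$ within a factor 2 of $\gamma_x$ and $\|S^\circ x\|$;
- widths $\tilde W_i$ with $W_i/2\le\tilde W_i\le W_i(\bar X_T)$.

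*Step 5: the new frame.* Let $Z=\sum_x\tilde\gamma_x\tilde\sigma_x\in[d/4,4d]$ and $k=\Lambda^2d$. Draw $k$ vectors $x$ independently with probabilities $\tilde\gamma_x\tilde\sigma_x/Z$. For each draw, put $v'=\sqrt{Z/k}\,x/\tilde\sigma_x$.

The matrix $M'=\sum v'v'^\top$ has expectation $\succeq Q/4$, and $\|S^\circ v'\|\le4/\Lambda$. By Lemma 3.3, $M'\succeq Q/8$ w.h.p. Consequently

$$a_i^\top M'^{-1}a_i\le32\tilde W_i^2,\qquad\sum_i\mu_ia_ia_i^\top/\tilde W_i^2\preceq32M',$$

which gives (S3).

Next let $y=w^*-\bar w$. By (4.7), each term $|v'^\top y|$ is at most $4\|y\|_\gamma/\Lambda$. The expected sum of these terms is at most $4\Lambda\|y\|_\gamma$. By Chernoff's bound and (4.9), the sum is w.h.p. at most $8\Lambda(4\Lambda^2E+1)\le\Lambda^4E$. This gives (S2).

Finally, double the objective and the widths, and take $\bar w$ as the new point. Doubling preserves (S2) and (S3), and (4.5) becomes (S1). □

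## 4.6 Proof of Theorem 4.1

For a hinge problem, start with $\beta=1/U$. After this scaling, take $w_0=0$, the standard basis as the frame, and $W_i^0=\sqrt d\,\|a_i\|$. Then $\Phi(w_0,W^0)-P^*\le1+\sqrt d$ and $\|w^*\|_1\le\sqrt d$, and (S3) is immediate. So this state is valid.

Apply Algorithm 1 and Lemma 4.9 until $\beta\ge E/\varepsilon$. This takes at most $\Lambda$ phases. Since $P(w_0)\le\Phi(w_0,W^0)$, (S1) shows that the final point is $\varepsilon$-optimal for the unscaled problem. Lemmas 4.8 and 4.9 give the running time.

For general losses, take $\varepsilon'=\varepsilon/3$. Construct $\hat P$ at the current point $w_0$ by Lemma 3.4, find an $\varepsilon'$-minimizer $w$ of $\hat P$, and move to $(w_0+w)/2$. By (3.2) and $\hat P\le P$, the new suboptimality is at most half the old one plus $\varepsilon'$. Hence $O(\Lambda)$ repetitions suffice.

The number of randomized events is a fixed polynomial in $n,d,\Lambda$, so a union bound gives the success probability. We abort any run that exceeds the time bound. □

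**Remark 4.10** The exponent $2/5$ balances three costs. Lists with threshold $1/K_1$ cost $K_1$ epochs, and $K_2$ rounds cost $K_2$ epochs. They leave an undetected load of about $d/(K_1K_2)$, which causes $(d^2/(K_1K_2))^{1/3}$ examinations per datapoint. Without lists, that is for $K_1=1$, the best choice gives $\sqrt d$. With $K_1=K_2$ it gives $d^{2/5}$.

# Chapter 5. Applications

## 5.1 Duality gap

Consider the primal-dual pair of [9, 22], with $A=[a_1,\dots,a_n]$:

$$D(\alpha)=f(A\alpha)+\sum_ig_i(\alpha_i),\qquad P(w)=f^*(w)+\sum_ig_i^*(-a_i^\top w).$$

**Corollary 5.1** *Let $f^*(w)=\frac\lambda2\|w\|^2+c^\top w$ with $\lambda>0$, and let each $g_i$ be closed and convex with $L_i$-Lipschitz conjugate. Put $L=\|c\|+\sum_iL_i\|a_i\|$. With probability at least $1-(2n)^{-8}$, one finds a pair with $P(w)+D(\alpha)\le\varepsilon$ in the time of Theorem 4.1, where $U=\Theta(L^2/\lambda)$.*

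**Proof** All minimizers considered below have norm at most $L/\lambda$. Rescale the ball of twice this radius to the unit ball. The ball constraint is then inactive, and $q$ is $\Theta(U)$-strongly convex.

Find an $\varepsilon'$-optimal point $w_0$, where $\varepsilon'$ is a small constant multiple of $\varepsilon$. Construct $\hat P$ at $w_0$ by Lemma 3.4. By (3.2), $\min\hat P\ge\min P-2\varepsilon'$.

For each hinge $[a^\top w-b]_+$ of $\hat P$, perturb $b$ independently and uniformly within $\pm\eta\|a\|$, where $\eta=\varepsilon'/U$. This changes the objective and its Lagrangian by $O(\varepsilon')$. Let $w'$ be the perturbed minimizer. Almost surely, at most $d$ hinges have their kink at $w'$.

Consider any other hinge. The point $w'$ also minimizes the problem in which this hinge is replaced by one of its two affine pieces. Neither of these two minimizers depends on $b$. So $0<|a^\top w'-b|\le\xi\|a\|$ has probability at most $2\xi/\eta$.

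Take $\xi=\eta e^{-2\Lambda}$. Use Theorem 4.1 and strong convexity to compute $w'$ within distance $\xi/3$. This identifies, w.h.p., the hinges at their kink and the active piece of every other hinge.

Fix the multipliers of the other hinges to 0 or 1 accordingly. Solve the remaining dual quadratic program, which has at most $d$ variables, to accuracy $\varepsilon'$. For each $i$, the resulting multipliers define an affine minorant of $z\mapsto g_i^*(-z)$. Call its slope $-\alpha_i$.

The largest minorant with this slope is $-\alpha_iz-g_i(\alpha_i)$. Hence $-D(\alpha)\ge\min\hat P-O(\varepsilon')$, and $(w_0,\alpha)$ has gap $O(\varepsilon')$. □

## 5.2 SVM, Lasso and linear programming

**SVM.** The hinge, smoothed hinge and logistic losses are Lipschitz. Corollary 5.1 applies with $f^*(w)=\frac\lambda2\|w\|^2$.

**Lasso.** Consider $\frac12\|A\alpha-y\|^2+\lambda\|\alpha\|_1$, with $n$ features and $d$ samples. Restricting each $|\alpha_i|$ to at most $B_0=\|y\|^2/(2\lambda)$ leaves the optimum unchanged [9]. Then $g_i^*(z)=B_0[|z|-\lambda]_+$ and $f^*(w)=\frac12\|w\|^2+y^\top w$, so Corollary 5.1 applies.

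**Linear programming.** Suppose that $\min\{c^\top w:a_i^\top w\le b_i\}$ has a solution in the unit ball. Apply Theorem 4.1 to

$$c^\top w+(1+2\|c\|/\varepsilon)\sum_i[a_i^\top w-b_i]_+.$$

The output has objective value at most the optimum plus $\varepsilon$, and total constraint violation at most $\varepsilon$. Given a bound on the norm of a solution, $L_1$ regression is directly of the form (1.1).

## 5.3 Comparison of computational complexity

**Table 5.1:** Cost of high-accuracy linear programming, up to logarithmic factors

| Algorithm | Leading term for $n\gg d$ | Additive term |
|---|---|---|
| Adaptive sampling [6] | $d\cdot\mathrm{nnz}$ | $\mathrm{poly}(d)$ |
| Weighted path following [17, 18] | $\sqrt d\cdot\mathrm{nnz}$ | $d^{2.5}$ |
| Dense interior point method [2] | $nd$ | $d^{2.5}$ |
| Theorem 4.1 | $d^{2/5}\cdot\mathrm{nnz}$ | $\mathrm{poly}(d)$ |

Theorem 4.1 improves polynomially on all three bounds when $n$ exceeds a fixed power of $d$ and $\mathrm{nnz}\le nd^{3/5-c}$ for some constant $c>0$. With polylogarithmically many nonzeros per datapoint, the gain is $d^{1/10}$, up to logarithms.

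The additive polynomial has large degree, and we have not optimized it. The lists use $\tilde O(nd^{2/5})$ memory, and the algorithm needs random access to the data. We have not analyzed bit complexity or run experiments.

# Chapter 6. Conclusion

We showed that adaptive importance sampling solves tall problems with general Lipschitz convex losses to high accuracy in $\tilde O(d^{2/5})$ epochs, below the $\sqrt d$ of interior point methods. Caps on the dual variables allow small sampled problems to converge linearly to the smoothed full problem. Loads determine how often each cap must be checked, and a precomputed index reveals their sudden increases.

We do not know whether $2/5$ is optimal. If loads could be tracked at no cost, the same schedule would use $\tilde O(d^{1/3})$ epochs.
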